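\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{mydefinition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}

\title{A Lower Bound Above Three for Online Scheduling of Unit Jobs with Calibrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unit jobs with deadlines arrive online and must run on calibrated machines. A calibration takes $\lambda$ time steps and is then valid for $T$ time steps, and the cost is the number of calibrations. For $\lambda=0$, which is known as rent minimization, the published bounds on the optimal competitive ratio are $e$ and $6$.

We prove that for every $\lambda$ and all sufficiently large $T$, no deterministic or randomized algorithm is $3.068$-competitive. This holds even if all windows are an arbitrarily small fraction of $T$, and even if the additive term may depend on $T$ and on the last deadline $H$. When such a term is allowed and $\lambda=0$, the bound is within $15\%$ of the truth. We give a deterministic algorithm with cost at most $3.52\cdot OPT+\lceil H/T\rceil$, and the factor drops to $3.40$ if all windows have length at most $T/3$.
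\end{abstract}

\section{Introduction}

Many resources are paid for in blocks of time. A precision instrument can be trusted for a limited period after it is calibrated, and a cloud server is rented by the hour. When jobs arrive online, the scheduler has to decide both how many blocks to buy and when they should begin.

Chen and Zhang \cite{CZ} studied this question for unit jobs with release times and deadlines on an unlimited supply of machines. In their model a calibration needs an activation time $\lambda$ and then lasts for $T$ time steps. They gave a $(3(e+1)\lambda+3e+7)$-competitive algorithm and a deterministic lower bound of $\max\{e,\lambda\}$, and they asked for the gap at $\lambda=0$ to be narrowed. Sun, Yang and Zhang \cite{SYZ} lowered the upper bound to $6(\lambda+1)$.

The lower bound of $e$ is inherited from machine minimization, where machines never expire and $e$ is optimal \cite{BKP,DMPY}. It measures only the cost of not knowing how many machines are needed. In this paper we show that not knowing when to calibrate them raises the ratio above three.

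\subsection{Our Contributions}

Our main result, Theorem \ref{thm_lower}, is a lower bound of
\begin{equation}\label{eq_c0}
c_0=\frac{108}{43}\left(\frac{4024}{405}-81\ln\frac{10}{9}-\frac{35}{243}\arctan 3\right)>3.068.
\end{equation}
For every $\lambda\ge0$, every $c<c_0$ and all sufficiently large $T$, no randomized algorithm is $c$-competitive. This improves the bound $\max\{e,\lambda\}$ for $\lambda\le3$. The instances need only $\alpha$-short windows, for any fixed $\alpha>0$. Thus the problem remains strictly harder than machine minimization when the windows are negligible compared with $T$.

The construction is a long chain of randomly stopped phases, placed about $T$ apart. An offline calibration serves two consecutive phases, whereas the calibrations forced on the algorithm expire just before the next phase begins. The offline cost obeys a random backward recursion. We choose the arrival rates so that the distribution in this recursion can be computed exactly.

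Our second result, Theorem \ref{thm_upper}, limits how far such constructions can go. For $\lambda=0$ we give a deterministic algorithm with cost at most $3.52\cdot OPT+\lceil H/T\rceil$, where $H$ is the last deadline. If all windows have length at most $T/3$, the factor becomes $21/\ln 486<3.40$. The additive term is the cost of keeping one spare machine calibrated. It is not a constant, so this is not a competitive ratio in the standard sense. Our lower bound does allow such a term, so the two results bound the same quantity, which we call the ratio \emph{under heavy load}.

\subsection{Related Work}

Bender et al.\ \cite{Bender} introduced scheduling with calibrations as an offline problem, and Angel et al.\ \cite{Angel} added the activation time. Saha \cite{Saha} proposed rent minimization and obtained a constant competitive ratio for unit jobs. Table \ref{table_results} lists the explicit bounds known to us.

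We use several ideas from earlier work. A single phase of our construction has a common deadline and an increasing arrival rate, like the lower bound instances of Bansal, Kimbrel and Pruhs \cite{BKP} and Devanur et al.\ \cite{DMPY}. In the analysis of our algorithm, a job is credited at a rate inversely proportional to the time left, which also comes from \cite{BKP,DMPY}. Following the cost of an offline solution is the approach of \cite{DMPY,SYZ}. Ignoring a job until its deadline is about $T$ steps away is taken from \cite{CZ,SYZ}. What we add is the chain of phases with its exact analysis, and the use of two offline optima that discount future calibrations at different rates.

\begin{table}[htbp]
\centering
\caption{Bounds for unit jobs and $\lambda=0$, in the worst case over $T$}
\label{table_results}
\begin{tabular}{llcc}
\toprule
Paper & Setting & Lower & Upper\\
\midrule
\cite{BKP,DMPY} & machines never expire & $e$ & $e$\\
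\cite{CZ} & standard & $e$ & $3e+7$\\
\cite{SYZ} & standard & & $6$\\
This paper & standard & $3.068$ & \\
This paper & heavy load & $3.068$ & $3.52$\\
This paper & heavy load, windows $\le T/3$ & $3.068$ & $3.40$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overview}

Section \ref{sec_pre} fixes the model. Section \ref{sec_lower} proves the lower bound, and Section \ref{sec_upper} gives the algorithm. These two sections are independent. Section \ref{sec_end} states what remains open.

\section{Preliminaries}\label{sec_pre}

\subsection{The Model}

Time is divided into slots $[t,t+1)$, $t=0,1,\dots$. A calibration started at time $t$ has the \emph{calibrated interval} $[t+\lambda,t+\lambda+T)$ and can process one job in each slot of this interval. Any number of calibrations may overlap.

A job $j$ needs one slot of its \emph{window} $[r_j,d_j)$, where $r_j$ and $d_j$ are integers with $d_j-r_j\ge\lambda+1$. At time $t$ an online algorithm knows $\lambda$, $T$ and the jobs with $r_j\le t$. It must meet every deadline.

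\subsection{Notations and Definitions}

We write $ALG$ and $OPT$ for the number of calibrations used by the algorithm and by an optimal offline solution. We write $H$ for the largest deadline and $x^+$ for $\max\{x,0\}$. As in \cite{CZ}, a job is an \emph{$\alpha$-short window job} if $d_j-r_j<\alpha T+\lambda$.

\begin{mydefinition}
An algorithm is \emph{$c$-competitive} if $\E[ALG]\le c\cdot OPT+a$ on every instance, for some constant $a$. It is \emph{$c$-competitive under heavy load} if this holds with $a$ replaced by some function of $\lambda$, $T$ and $H$.
\end{mydefinition}

The second requirement is weaker, so a lower bound for it also applies to the first.

\subsection{Description of the Solution}

For a job set $\J$, let $\J(r,d)$ be the set of jobs whose windows lie in $[r,d)$. By the next lemma, it is enough to specify the calibrations. The jobs can then be assigned online by Earliest Deadline First (EDF).

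\begin{lem}[{\cite{Bender}, \cite[Lemmas 3 and 4]{SYZ}}]\label{lem_hall}
A set of calibrations can schedule $\J$ if and only if, for all integers $r<d$, it provides at least $|\J(r,d)|$ calibrated slots in $[r,d)$. In that case EDF meets all deadlines.
\end{lem}

By the max-flow min-cut theorem, the same criterion decides feasibility for divisible jobs and fractional capacities.

\section{Lower Bound for $\alpha$-Short Window Jobs}\label{sec_lower}

In this section $\lambda\ge0$ and $\alpha\in(0,1)$ are fixed. In each phase, jobs with a common deadline arrive at an increasing rate until a random stopping time. The algorithm has to keep up, since the arrivals might not stop. The next phase begins $T$ steps after the stopping time and is much shorter. The offline solution can therefore calibrate for it just after the stopping time, and use the same calibrations to finish the current phase.

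\subsection{The Construction}

The parameters are positive integers $K$ (the number of phases), $n$ (the number of stages in a phase) and $N$ (the load). Let
\[
h(x)=x^{1/3},\qquad
\sigma_i=n\left(h\Bigl(\frac in\Bigr)-h\Bigl(\frac{i-1}n\Bigr)\right)\quad(1\le i\le n).
\]
The average of the $\sigma_i$ is $1$. Draw $v_1,\dots,v_K$ independently and uniformly from $(0,1)$, and put
\[
i_k=\lceil nv_k\rceil,\qquad S_1=1,\qquad S_{k+1}=S_k\,\sigma_{i_k}.
\]
Each $i_k$ is uniform on $\{1,\dots,n\}$, so $\E[S_k]=1$.

Let $\ell_k=(\lambda+1)n^{K-k}$, and let $T$ be any integer larger than $n\ell_1/\alpha$. Phase $k$ occupies the interval $[b_k,d_k)$, where $b_1=T+\lambda$ and $d_k=b_k+n\ell_k$. Its stages are numbered backwards from $n$ to $1$, so that stage $i$ is $[d_k-i\ell_k,\,d_k-(i-1)\ell_k)$. The phase proceeds as follows.
\begin{enumerate}
\item For $i=n,n-1,\dots,i_k$, release $\lceil NS_k\sigma_i\ell_k\rceil$ jobs with deadline $d_k$ at the beginning of stage $i$. Release nothing in the remaining stages.
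\item Let $f_k=d_k-(i_k-1)\ell_k$ be the end of stage $i_k$. If $k<K$, the next phase begins at $b_{k+1}=f_k+T$.
\end{enumerate}

The phases are disjoint in time. Every window has length at least $\lambda+1$ and less than $\alpha T$. Moreover $H\le\lambda+2KT$, whatever the value of $N$.

\subsection{The Lower Bound Analysis}

We first bound the online cost.

\begin{lem}\label{lem_online}
Every deterministic online algorithm has $\E[ALG]\ge NK$ on this random instance.
\end{lem}
\begin{proof}
Let $X_k$ be the number of the algorithm's calibrations whose calibrated interval meets $[b_k,f_k)$. Since $b_{k+1}=f_k+T$, no calibration is counted for two phases. Hence $ALG\ge\sum_kX_k$.

Fix $i_1,\dots,i_{k-1}$. The calibrations counted by $X_k$ are started before $f_k$, so $X_k$ is now determined by $i_k$. Let $x_i$ be its value when $i_k=i$. The inputs with $i_k=i$ and with $i_k=1$ agree at all times before the end of stage $i$. So on the input with $i_k=1$, at most $x_i$ machines are calibrated in any slot of stage $i$.

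That input has at least $NS_kn\ell_k$ jobs in phase $k$, and all of them run within the phase. Therefore $\sum_ix_i\ell_k\ge NS_kn\ell_k$, which says that
\[
\E[X_k\mid i_1,\dots,i_{k-1}]\ge NS_k.
\]
Take expectations and sum over $k$.
\end{proof}

The offline solution is defined backwards. Let $a_{K+1}=0$, and for $k=K,\dots,1$ let
\begin{equation}\label{eq_discrete}
z_k=h\Bigl(\frac{i_k-1}{n}\Bigr)+\sigma_{i_k}a_{k+1}\frac{(i_k-2)^+}{n},
\qquad
a_k=\max_{i_k\le m\le n}\frac{\bigl(h(m/n)-z_k\bigr)^+}{m/n}.
\end{equation}

\begin{lem}\label{lem_offline}
$\E[OPT]\le N\sum_{k=1}^K\E[a_k]+2K$.
\end{lem}
\begin{proof}
For each $k$, use a group of $\lceil NS_ka_k\rceil+1$ calibrations with calibrated interval $[d_k-T,d_k)$. Their starting time is nonnegative by the choice of $b_1$. Group $k$ covers all of phase $k$. For $k<K$, group $k+1$ becomes calibrated at time
\[
d_{k+1}-T=f_k+n\ell_{k+1}=f_k+\ell_k,
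\]
so it also covers the last $(i_k-2)^+$ stages of phase $k$.

The phases are disjoint, and the jobs of one phase share a deadline. By Lemma \ref{lem_hall}, it therefore suffices to check the intervals $[d_k-m\ell_k,d_k)$ with $i_k\le m\le n$. Such an interval contains the windows of at most
\[
NS_kn\ell_k\left(h\Bigl(\frac mn\Bigr)-h\Bigl(\frac{i_k-1}n\Bigr)\right)+m
\]
jobs. It contains at least
\[
(NS_ka_k+1)\,m\ell_k+NS_k\sigma_{i_k}a_{k+1}(i_k-2)^+\ell_k
\]
calibrated slots. By (\ref{eq_discrete}), the second number is at least the first.

Thus $OPT\le N\sum_kS_ka_k+2K$. The factor $S_k$ depends only on $v_1,\dots,v_{k-1}$, and $a_k$ depends only on $v_k,\dots,v_K$. Hence $\E[S_ka_k]=\E[a_k]$.
\end{proof}

We now let $n$ grow. For $z>0$ define
\[
\varphi(z)=\max_{0<y\le1}\frac{(y^{1/3}-z)^+}{y}=
\begin{cases}
4/(27z^2) & \text{if } z\le 2/3,\\
(1-z)^+ & \text{if } z\ge 2/3.
\end{cases}
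\]
The maximum is attained at $y^{1/3}=\min\{3z/2,1\}$. Let $A_{K+1}=0$ and
\begin{equation}\label{eq_limit}
A_k=\varphi\left(v_k^{1/3}\Bigl(1+\frac{A_{k+1}}3\Bigr)\right).
\end{equation}

\begin{lem}\label{lem_limit}
For fixed $K$ and each $k$, we have $\E[a_k]\to\E[A_k]$ as $n\to\infty$.
\end{lem}
\begin{proof}
Fix $v_1,\dots,v_K$. We show $a_k\to A_k$ by backward induction on $k$. We have $i_k/n\to v_k$ and $\sigma_{i_k}\to h'(v_k)=v_k^{-2/3}/3$. Hence
\[
z_k\to z:=v_k^{1/3}(1+A_{k+1}/3).
\]
The points $m/n$ in (\ref{eq_discrete}) lie in $[v_k,1]$ and become dense there. By uniform continuity, $a_k$ tends to the maximum of $(y^{1/3}-z)^+/y$ over $y\in[v_k,1]$. This function vanishes for $y<v_k$, so the limit is $\varphi(z)=A_k$.

Finally, $0\le a_k\le\max_{m\ge i_k}(m/n)^{-2/3}\le v_k^{-2/3}$, which is integrable. The lemma follows by dominated convergence.
\end{proof}

In (\ref{eq_limit}), the next phase acts on the current one only by rescaling the uniform variable $v_k$. This lets us find the distribution of $A_k$.

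\begin{lem}\label{lem_law}
$\sum_{k=1}^K\E[A_k]\le(K+1)/c_0$.
\end{lem}
\begin{proof}
Let $M=\varphi(v^{1/3})$ with $v$ uniform on $(0,1)$, and put
\[
\mu=\E[M],\qquad \beta=\E\bigl[(1+M/3)^{-3}\bigr].
\]
Condition on $A_{k+1}$, which is independent of $v_k$, and let $\rho=(1+A_{k+1}/3)^3\ge1$. Then $A_k=\varphi((\rho v_k)^{1/3})$. With probability $1/\rho$ we have $\rho v_k<1$, and conditioned on this event $\rho v_k$ is uniform on $(0,1)$. Otherwise $A_k=0$.

So $A_k$ is distributed as $M$ with some probability $\pi_k$, and it is $0$ otherwise. Here $\pi_{K+1}=0$ and
\[
\pi_k=\E\bigl[(1+A_{k+1}/3)^{-3}\bigr]=1-(1-\beta)\pi_{k+1}.
\]
Summing over $k$ gives $(2-\beta)\sum_{k=1}^K\pi_k=K+(1-\beta)\pi_1\le K+1$. Therefore
\[
\sum_{k=1}^K\E[A_k]\le\frac{\mu}{2-\beta}\,(K+1).
\]

It remains to compute $\mu$ and $\beta$. The variable $z=v^{1/3}$ has density $3z^2$, so
\[
\mu=\int_0^{2/3}\frac49\,dz+\int_{2/3}^13z^2(1-z)\,dz=\frac{43}{108}.
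\]
For $\beta$, substitute $x=9z/2$ on $(0,2/3)$ and $x=4-z$ on $(2/3,1)$. This gives
\[
\beta=\frac8{243}\int_0^3\frac{x^8}{(1+x^2)^3}\,dx+81\int_3^{10/3}\frac{(4-x)^2}{x^3}\,dx .
\]
The first integrand equals
\[
x^2-3+\frac6{1+x^2}-\frac4{(1+x^2)^2}+\frac1{(1+x^2)^3},
\]
and its integral is $\frac{35}8\arctan3-\frac{12}{25}$. The second integrand has the antiderivative $\ln x+8/x-8/x^2$. Hence
\[
\beta=\frac{35}{243}\arctan3+81\ln\frac{10}9-\frac{3214}{405},
\]
and $(2-\beta)/\mu$ is the constant $c_0$ of (\ref{eq_c0}). From $\arctan3<1.24905$ and $\ln(10/9)<0.105361$ we get $\beta<0.7784$, and so $c_0>3.068$.
\end{proof}

\begin{thm}\label{thm_lower}
Let $\lambda\ge0$, $\alpha\in(0,1)$ and $c<c_0$. For all sufficiently large $T$, no deterministic or randomized online algorithm is $c$-competitive. This holds even under heavy load, and even if all jobs are $\alpha$-short window jobs.
\end{thm}
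\begin{proof}
We may assume $c>0$. Choose $K$ with $c(K+1)<c_0K$. By Lemmas \ref{lem_limit} and \ref{lem_law}, we can then choose $n$ with $c\sum_k\E[a_k]<K$. Fix any $T>n\ell_1/\alpha$.

Suppose that some algorithm is $c$-competitive under heavy load. Since $H\le\lambda+2KT$, its additive term on our instances is at most some number $a$ that does not depend on $N$. Lemma \ref{lem_online} holds for each outcome of the algorithm's random choices, and hence on average over them. Together with Lemma \ref{lem_offline}, this gives
\[
NK\le cN\sum_{k=1}^K\E[a_k]+2cK+a,
\]
which is false for large $N$.
\end{proof}

In the framework of \cite{SYZ}, the algorithm starts a fixed batch of calibrations whenever a monotone lower bound on $OPT$ grows by one. Theorem \ref{thm_lower} shows that batches of three cannot suffice, whichever lower bound is used and however the batch is timed.

\section{Algorithm under Heavy Load}\label{sec_upper}

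In this section $\lambda=0$. We assume $T\ge2$, since for $T=1$ one calibration per job is optimal.

The adversary of Section \ref{sec_lower} profits from offline calibrations that begin later than the algorithm's and so outlast them. Our algorithm therefore spends only a small part of its budget for an offline calibration while that calibration still lies in the future.

\subsection{The Algorithm}

Let $\J_t=\{j\in\J:r_j\le t,\ d_j\le t+T\}$, which is empty for $t<0$. A \emph{plan} $z$ starts a real amount $z_\tau\ge0$ of calibrations at each integer time $\tau$, where $\tau$ may be negative. The plan is \emph{feasible} for a job set if the jobs can be assigned fractionally to its slots within their windows.

\begin{mydefinition}[Discounted Optimum]
For $i\in\{1,2\}$, let
\[
D_i(t)=\min\Bigl\{\,7\sum_{\tau\le t}z_\tau+i\sum_{\tau>t}z_\tau\ :\ z\text{ is feasible for }\J_t\Bigr\}.
\]
\end{mydefinition}

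This is a finite linear program, and it is known at time $t$. Both the job set and the prices grow with $t$, so $D_i$ is nondecreasing. Clearly $D_i(t)\le7\cdot OPT$.

Let $\varepsilon=0$ if all windows are promised to have length at most $T/3$, and let $\varepsilon=3/4$ otherwise. The algorithm follows the nondecreasing function
\begin{equation}\label{eq_X}
X(t)=\frac{D_1(t)+2D_2(t)+\varepsilon|\J_t|/T}{\ln486}.
\end{equation}

\begin{algorithm}[htbp]
\caption{Following Two Discounted Optima}
\label{alg_main}
\begin{algorithmic}[1]
\FOR{each time step $t$}
\STATE Start $\lfloor X(t)\rfloor-\lfloor X(t-1)\rfloor$ calibrations
\IF{a released job is waiting and no spare calibration covers slot $t$}
\STATE Start one spare calibration
\ENDIF
\STATE Fill the available slots at time $t$ by EDF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Heavy Load Analysis}

Fix integers $0\le r<d$. We will show that the fractional capacity $X(t)-X(t-T)$ satisfies the condition of Lemma \ref{lem_hall} on $[r,d)$. Put
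\[
L=\min\{d-r,T\},\qquad P=\{r-T,\dots,r-T+L-1\}.
\]
After cancelling common terms,
\begin{equation}\label{eq_telescope}
\sum_{t=r}^{d-1}\bigl(X(t)-X(t-T)\bigr)=\sum_{t=d-L}^{d-1}X(t)-\sum_{s\in P}X(s).
\end{equation}
Every $s\in P$ satisfies $s<r$ and $s+T<d$. A bar denotes the average over $s\in P$. For example, $\bar D_k=\frac1L\sum_{s\in P}D_k(s)$.

For $j\in\J(r,d)$ let $y_j=\min\{d-r_j,L\}$, and let $W(u,y)$ be the number of these jobs with $u\le y_j\le y$. For real $u\in(0,L]$ put $v=\lceil u\rceil-1$ and
\[
\delta_1(u)=\frac{u^2}{TL},\qquad
\delta_2(u)=\frac1{T^2L}\sum_{g=1}^{2v-T}g^2,
\]
where an empty sum is $0$. Both numbers lie in $[0,1]$.

\begin{lem}\label{lem_key}
Let $u,y\in(0,L]$ and $i,k\in\{1,2\}$ satisfy $iy\le(7-k)u$, and let $t=d-\lceil u\rceil$. Then
\[
D_i(t)-\bar D_k\ge\frac iu\bigl(1-\delta_i(u)\bigr)W(u,y).
\]
If all windows have length at most $T/3$, this holds with $\delta_i(u)$ replaced by $0$.
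\end{lem}
\begin{proof}
Take a plan $z$ attaining $D_i(t)$, together with a fractional assignment of $\J_t$ to it. Call a calibration \emph{early} if it starts at a time $\le t$, and \emph{late} otherwise. Let
\[
q=\sum_{\tau>t}z_\tau,\qquad p_s=\sum_{s<\tau\le t}z_\tau\quad(s\in P).
\]
There are $v$ slots after slot $t$ and before time $d$. Let $qm$, with $0\le m\le v$, be the amount of work that late calibrations do in these slots on jobs released before $r$.

\textbf{Step 1: an upper bound on $W(u,y)$.} The jobs counted by $W(u,y)$ are released by time $t$, and $d\le t+T$. So they belong to $\J_t$.

A calibration started at $\tau$ has at most $\min\{L,(\tau+T-r)^+\}$ slots in $[r,d)$. This number equals $|\{s\in P:s<\tau\}|$. Hence the early calibrations offer capacity at most $L\bar p$ in $[r,d)$.

If $y<L$, the counted jobs have their windows in $[d-y,d)$. With $x=(d-\tau-T)^+$, the calibration has at most
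\[
(y-x)^+\le\frac yL(L-x)^+\le\frac yL\min\{L,(\tau+T-r)^+\}
\]
slots there. So for every $y\le L$, the early calibrations do at most $y\bar p$ work on the counted jobs. The late calibrations do at most $q(v-m)$, and therefore
\begin{equation}\label{eq_W}
W(u,y)\le y\bar p+q(v-m).
\end{equation}

\textbf{Step 2: a plan for $\J_s$.} Fix $s\in P$ and let $w=t-s$. As $s$ varies, the values of $w$ are distinct integers with $w\ge T-v\ge1$.

We have $\J_s\subseteq\J_t$. Keep the early calibrations and their assignment, and replace the late calibrations by an amount $q_s$ started at time $s+1$. The displaced work of $\J_s$ is released by time $s<r$ and is due by time $s+T<d$. For $0\le g\le T-1-w$, at most $q\min\{g,m\}$ of this work is due by time $t+1+g$, and a new calibration has $w+g$ slots before that time. So it suffices to take
\[
q_s=q\max_{0\le g\le T-1-w}\frac{\min\{g,m\}}{w+g},
\]
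or $q_s=0$ if there is no such $g$. In particular,
\begin{equation}\label{eq_qs}
q_s\le q\,\frac{(T-1-w)^+}{T-1}
\qquad\text{and}\qquad
q_s\le q\,\frac m{w+m}.
\end{equation}

The new plan shows that $D_k(s)\le7\sum_{\tau\le s}z_\tau+k(p_s+q_s)$. On the other hand, $D_i(t)=7\sum_{\tau\le s}z_\tau+7p_s+iq$. Averaging over $s$ gives
\begin{equation}\label{eq_diff}
D_i(t)-\bar D_k\ge(7-k)\bar p+iq-k\bar q\ge\frac iu\,y\bar p+(iq-2\bar q),
\end{equation}
where $\bar q$ is the average of the $q_s$.

\textbf{Step 3: arbitrary windows.} By (\ref{eq_W}) and (\ref{eq_diff}), it remains to prove
\begin{equation}\label{eq_goal}
iq-2\bar q\ge\frac iu\bigl(1-\delta_i(u)\bigr)\,q(v-m).
\end{equation}
For $i=1$, the first bound in (\ref{eq_qs}) gives
\[
2\bar q\le q\,\frac{v(v-1)}{(T-1)L}\le q\,\frac{v^2}{TL}\le q\,\delta_1(u).
\]
Since $v-m\le u$, this proves (\ref{eq_goal}).

For $i=2$, the second bound in (\ref{eq_qs}) gives $q-q_s\ge qw/(w+m)$. We claim that
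\[
\frac{vw}{w+m}\ge(v-m)\left(1-\frac{((v-w)^+)^2}{T^2}\right).
\]
If $w\ge v$, this follows from $(v-m)(w+m)\le vw$. If $w<v$, it follows from $(v-m)(w+m)\le(v+w)^2/4$ and
\[
\frac{4vw}{(v+w)^2}=1-\frac{(v-w)^2}{(v+w)^2}\ge1-\frac{(v-w)^2}{T^2}.
\]
The values $v-w$ are distinct integers, and each is at most $2v-T$. Averaging the claim over $s$ therefore gives $v(q-\bar q)\ge q(v-m)(1-\delta_2(u))$. Since $u\ge v$ and $\bar q\le q$, this proves (\ref{eq_goal}).

\textbf{Step 4: windows of length at most $T/3$.} All jobs of $\J_t$ are now due by time $t+T/3$. So Step 1 gives
\[
W(u,y)\le y\bar p+q\min\{u,T/3\}.
\]
A job of $\J_s$ can use a slot after slot $t$ only if $w\le T/3-2$. This happens for at most $(u-2T/3)^+$ values of $s$. For these values $q_s\le q$, and for all others we may take $q_s=0$. Using $u\le L\le T$, we get
\[
iq-2\bar q\ge\frac{iq}u\Bigl(u-2(u-2T/3)^+\Bigr)\ge\frac{iq}u\min\{u,T/3\}.
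\]
Together with (\ref{eq_diff}), this gives $D_i(t)-\bar D_k\ge\frac iuW(u,y)$.
\end{proof}

Lemma \ref{lem_key} lets us compare $D_i$ with either earlier optimum, and the choice $k=1$ allows the larger ratio $y/u$. We save this choice for small $u$, where $y$ is not already capped by $L$. This is the reason for using two discounts.

\begin{lem}\label{lem_feasible}
$\sum_{t=r}^{d-1}\bigl(X(t)-X(t-T)\bigr)\ge|\J(r,d)|$.
\end{lem}
\begin{proof}
For $i\in\{1,2\}$ and $u\in(0,L]$, apply Lemma \ref{lem_key} with
\[
y=\min\{L,6u/i\},\qquad
k=\begin{cases}1&\text{if }u<iL/5,\\ 2&\text{if }u\ge iL/5.\end{cases}
\]
The hypothesis holds because $iy\le6u$ always, and $iy\le iL\le5u$ when $k=2$. Multiply the inequality by $i$, integrate over $u$, and sum over $i$.

On the left, $\bar D_1$ has total weight $L/5+2\cdot2L/5=L$, and $\bar D_2$ has total weight $4L/5+2\cdot3L/5=2L$. So the left side equals
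\begin{equation}\label{eq_left}
\sum_{t=d-L}^{d-1}\bigl(D_1(t)+2D_2(t)\bigr)-\sum_{s\in P}\bigl(D_1(s)+2D_2(s)\bigr).
\end{equation}
On the right, job $j$ is counted exactly when $iy_j/6\le u\le y_j$. Without the terms $\delta_i$, its contribution is
\[
\sum_{i=1}^2i^2\int_{iy_j/6}^{y_j}\frac{du}u=\ln6+4\ln3=\ln486 .
\]
By (\ref{eq_X}) and (\ref{eq_telescope}), this proves the lemma in the case $\varepsilon=0$, where all windows have length at most $T/3$.

For arbitrary windows we bound the losses. First,
\[
\int_0^{y_j}\frac{\delta_1(u)}u\,du=\frac{y_j^2}{2TL}\le\frac{y_j}{2T}.
\]
Next, let $u\in(v,v+1]$ and suppose that $B=2v-T\ge1$. Then $B\le u$, so
\[
\frac1u\sum_{g=1}^Bg^2\le\frac{(B+1)^2}3\le\frac13\int_v^{v+1}(2x-T)^2\,dx,
\]
where the last step uses convexity. Since $y_j$ is an integer and $y_j\le L\le T$, it follows that
\[
\int_0^{y_j}\frac{\delta_2(u)}u\,du\le\frac{((2y_j-T)^+)^3}{18T^2L}\le\frac{y_j}{18T}.
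\]
Job $j$ therefore loses at most $(\frac12+\frac4{18})y_j/T\le\frac34y_j/T$. So (\ref{eq_left}) is at least $\sum_j(\ln486-\frac34y_j/T)$, where $j$ ranges over $\J(r,d)$.

The last term of (\ref{eq_X}) makes up for this loss. We have $\J_s\subseteq\J_t$ for all $s\in P$ and $t\ge d-L$. A job $j\in\J(r,d)$ belongs to no such $\J_s$, and it belongs to $\J_t$ for all $t\ge d-y_j$. Hence
\[
\sum_{t=d-L}^{d-1}|\J_t|-\sum_{s\in P}|\J_s|\ge\sum_{j\in\J(r,d)}y_j .
\]
With $\varepsilon=3/4$, the lemma now follows from (\ref{eq_X}) and (\ref{eq_telescope}).
\end{proof}

\begin{thm}\label{thm_upper}
For $\lambda=0$, Algorithm \ref{alg_main} meets all deadlines and
\[
ALG\le\frac{21+\varepsilon}{\ln486}\cdot OPT+\left\lceil\frac HT\right\rceil .
\]
Thus it is $3.52$-competitive under heavy load. If all windows have length at most $T/3$, the version with $\varepsilon=0$ is $3.40$-competitive under heavy load.
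\end{thm}
\begin{proof}
A spare calibration is available whenever a job is waiting. So EDF behaves as if the capacity of slot $t$ were
\[
\lfloor X(t)\rfloor-\lfloor X(t-T)\rfloor+1\ge X(t)-X(t-T).
\]
By Lemmas \ref{lem_hall} and \ref{lem_feasible}, all deadlines are met.

The spare calibrations start in $[0,H)$ and are at least $T$ apart, so there are at most $\lceil H/T\rceil$ of them. The number of other calibrations is at most $\sup_tX(t)$. The bound follows from $D_i(t)\le7\cdot OPT$ and $|\J|\le T\cdot OPT$. The numerical values follow from $\ln486>6.186$.
\end{proof}

\section{Conclusion}\label{sec_end}

We have shown that no online algorithm for unit jobs with calibrations is $3.068$-competitive for all $T$, even with randomization and very short windows. For $\lambda=0$ and under heavy load, the optimal ratio lies between $3.068$ and $3.52$. For windows of length at most $T/3$ it lies between $3.068$ and $3.40$.

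We do not determine the exact ratio, and we do not claim that the arrival curve $h(x)=x^{1/3}$ is the best one. It also remains open whether the factors of Theorem \ref{thm_upper} can be achieved without the spare machine, that is, with a constant additive term.

\begin{thebibliography}{9}
\bibitem{Angel} E.~Angel, E.~Bampis, V.~Chau, V.~Zissimopoulos. On the complexity of minimizing the total calibration cost. FAW 2017. See also arXiv:1507.02808.
\bibitem{BKP} N.~Bansal, T.~Kimbrel, K.~Pruhs. Speed scaling to manage energy and temperature. Journal of the ACM 54(1), 3:1--3:39, 2007.
\bibitem{Bender} M.~A.~Bender, D.~P.~Bunde, V.~J.~Leung, S.~McCauley, C.~A.~Phillips. Efficient scheduling to minimize calibrations. SPAA 2013.
\bibitem{CZ} Z.~Chen, J.~Zhang. Online scheduling of time-critical tasks to minimize the number of calibrations. arXiv preprint, February 2022.
\bibitem{DMPY} N.~R.~Devanur, K.~Makarychev, D.~Panigrahi, G.~Yaroslavtsev. Online algorithms for machine minimization. arXiv:1403.0486, 2014.
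\bibitem{Saha} B.~Saha. Renting a cloud. FSTTCS 2013.
\bibitem{SYZ} E.~Sun, Z.~Yang, Y.~Zhang. Improved algorithms for online rent minimization problem under unit-size jobs. ESA 2023, LIPIcs 274, 97:1--97:14. arXiv:2306.17241.
\end{thebibliography}

\end{document}
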